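# A Short Proof of the Pinwheel Density π for Random Planforms of Large Order

Claude

*Autonomous unpublished manuscript*

**In the long-range interaction model of visual cortical development, orientation maps near threshold are sums of $n$ plane waves of equal amplitude, and pinwheels are their zeros. Kaschube, Schnabel and Wolf found that, for independent uniform phases and independent fair signs of the wavevectors, the pinwheel density tends to $\pi$ as $n\to\infty$. Their calculation replaces the field by a Gaussian one. Here we give a short proof that starts from the finite sums themselves. Removing the mean wavevector reduces the dependence on the signs to a $2\times2$ determinant. Solving for two of the phases counts the zeros exactly, with the distribution of those two modes in the role of the delta function. One Fourier integral then gives the limiting density, uniformly in the signs, and one inequality gives its mean and variance. A supplementary argument shows that the density of an individual map converges to $\pi$ in probability.**

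## 1 Introduction

The number of pinwheels per hypercolumn is one of the few quantities on which theories of cortical development can be compared directly with experiment. Wolf [1] showed that long-range interactions stabilize quasiperiodic maps rich in pinwheels. Kaschube, Schnabel and Wolf [2] calculated that the pinwheel density of these maps approaches $\pi$ as the interaction range grows. Values close to $\pi$ were later measured in several species [3].

For Gaussian fields, the density of zeros is classical. It was obtained for optical dislocations by Berry [4] and by Berry and Dennis [5], and for early orientation maps by Wolf and Geisel [6]. Rigorous treatments are given in [7, 8]. The maps of the long-range model, however, are not Gaussian. In [2] they are treated as Gaussian by appeal to the central limit theorem. This leaves a step open, because the quantity being averaged contains a delta function and an unbounded Jacobian.

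Here we shorten the calculation and supply that step. We first recall the ensemble and state the result.

### 1.1 Planforms and their pinwheels

An orientation map is described by a complex field $z(\mathbf x)$ on the plane, with preferred orientation $\frac12\arg z$. Its pinwheels are the zeros of $z$. We measure lengths in units of the column spacing. Up to a constant factor, the essentially complex planforms of order $n$ are

$$
z(\mathbf x)=\frac1{\sqrt n}\sum_{j=0}^{n-1}e^{i(l_j\mathbf k_j\cdot\mathbf x+\phi_j)},\qquad 
\mathbf k_j=2\pi\Big(\cos\frac{j\pi}n,\ \sin\frac{j\pi}n\Big),\qquad l_j=\pm1 . \tag{1}
$$

They solve the amplitude equations of the model, and the selected order $n$ grows with the interaction range [1]. As in [2], Eq. (1) is the starting point.

The phases $\phi_j$ are independent and uniform, and $\langle\cdot\rangle$ denotes expectation at fixed signs $l=(l_0,\dots,l_{n-1})$. The pinwheel density $\rho_l$ is the expected number of zeros in a unit square. The anisotropy of the planform is

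$$
\vec\xi=\frac1{4n}\sum_{j=0}^{n-1}l_j\mathbf k_j,\qquad \xi=|\vec\xi\,| .
$$

### 1.2 The limit of large order

The main result of [2] has two parts (Eqs. (60), (68) and (70) there). The first is the density at fixed signs, which we prove uniformly in the signs:

$$
\lim_{n\to\infty}\ \max_l\ \left|\,\rho_l-\pi\sqrt{1-\frac{8}{\pi^2}\xi^2}\,\right|=0 . \tag{2}
$$

For the second, let $\mathbf E$ denote the average over independent fair signs $l_j$. Then

$$
\lim_{n\to\infty}\mathbf E\,(\rho_l-\pi)^2=0 , \tag{3}
$$

so the mean of $\rho_l$ tends to $\pi$ and its variance tends to zero.

Both statements are proved in Sections 2.1–2.4. The authors of [2] infer from the vanishing variance that individual maps also have density close to $\pi$. Since $\rho_l$ is already a phase average, this needs a further argument, which we add in Section 2.5.

## 2 Derivation of the pinwheel density

Throughout, $n\ge10$. For a gradient $\mathbf g=(g_1,g_2)\in\mathbb C^2$, we write $J(\mathbf g)=|\operatorname{Im}\bar g_1g_2|$ for the absolute Jacobian determinant.

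### 2.1 Anisotropy: Removing the mean wavevector

Multiplying $z$ by $e^{-4i\vec\xi\cdot\mathbf x}$ does not move its zeros. We may therefore replace $l_j\mathbf k_j$ in Eq. (1) by $\mathbf q_j=l_j\mathbf k_j-4\vec\xi$, and we do so from now on. These vectors are distinct, $|\mathbf q_j|\le4\pi$, and

$$
\sum_j\mathbf q_j=0,\qquad 
\Sigma_l\equiv\frac1n\sum_j\mathbf q_j\mathbf q_j^T=2\pi^2\,\mathbb 1-16\,\vec\xi\,\vec\xi^{\,T},\qquad 
\frac{\sqrt{\det\Sigma_l}}{2\pi}=\sqrt{\pi^2-8\xi^2}. \tag{4}
$$

The middle identity uses $\sum_je^{2\pi ij/n}=0$. The matrices $\Sigma_l$ are bounded. By compactness, Eq. (2) therefore follows once we show that

$$
\rho_l\to\frac{\sqrt{\det\Sigma}}{2\pi} \tag{5}
$$

along every sequence of pairs $(n,l)$ with $n\to\infty$ and $\Sigma_l\to\Sigma$. We fix such a sequence.

Put $\psi_j=\mathbf q_j\cdot\mathbf x+\phi_j$ and set the first two modes apart:

$$
z=w-T(\psi_0,\psi_1),\qquad w=\frac1{\sqrt n}\sum_{j\ge2}e^{i\psi_j},\qquad T(\psi_0,\psi_1)=-\frac{e^{i\psi_0}+e^{i\psi_1}}{\sqrt n}.
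$$

At each point $\mathbf x$ the $\psi_j$ are independent and uniform, so the distribution of $(w,\nabla w)$ does not depend on $\mathbf x$. Let $B(r)=\langle e^{ir\cos\phi_0}\rangle$ be the Bessel function of order zero. For $s\in\mathbb C$ and $\mathbf t\in\mathbb C^2$, the characteristic function of $(w,\nabla w)$ is

$$
\chi_n(s,\mathbf t)=\Big\langle e^{i\operatorname{Re}(\bar sw+\bar{\mathbf t}\cdot\nabla w)}\Big\rangle
=\prod_{j\ge2}B\Big(\frac{|s-i\mathbf q_j\cdot\mathbf t|}{\sqrt n}\Big)
\ \longrightarrow\ e^{-|s|^2/4}\,e^{-\bar{\mathbf t}\cdot\Sigma\mathbf t/4}. \tag{6}
$$

The limit follows from $B(r)=1-r^2/4+O(r^4)$. There is no term coupling $s$ to $\mathbf t$, because $\sum_j\mathbf q_j=0$.

The same expansion, together with $|B(r)|<1$ for $r>0$ and $B(r)=O(r^{-1/2})$ at infinity, gives $B(r)^4(1+cr^2)\le1$ for all $r$ and some $c>0$. For $|s|\ge8\pi|\mathbf t|$ we have $|s-i\mathbf q_j\cdot\mathbf t|\ge|s|/2$, and Bernoulli's inequality yields

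$$
|\chi_n(s,\mathbf t)|\le\Big(1+\frac{c|s|^2}{4n}\Big)^{-(n-2)/4}\le\Big(1+\frac{c|s|^2}{40}\Big)^{-2}. \tag{7}
$$

Since also $|\chi_n|\le1$, for each $\mathbf t$ the functions $\chi_n(\cdot,\mathbf t)$ have a common integrable bound. In particular, $w$ has a bounded probability density.

### 2.2 Finite order: Two modes as a delta function

Next, we count the zeros by solving $z(\mathbf x)=0$ for the phases $\phi_0,\phi_1$.

A nonzero vector of length less than two is a sum of two unit vectors in exactly one way, up to their order. Moreover, $|\det T'|=|\sin(\psi_1-\psi_0)|/n$. Hence $T$ maps each of the two regions $\pm\sin(\psi_1-\psi_0)>0$ of the torus diffeomorphically onto the punctured disc $D=\{0<|v|<2/\sqrt n\}$. Call the inverse maps $T_\pm^{-1}$. The value of $|\det T'|$ is the same at both preimages, so the probability density of $T$ is

$$
\delta_n(v)=\frac{2}{4\pi^2\,\big|\det T'(T_\pm^{-1}(v))\big|}\quad\text{for }v\in D,\qquad \delta_n(v)=0\quad\text{otherwise}.
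$$

Zeros with $\sin(\psi_1-\psi_0)=0$ almost surely do not occur. Indeed, for fixed $\phi_0,\phi_1$ this condition defines finitely many segments in the unit square, which can be covered by $O(1/\varepsilon)$ discs of radius $\varepsilon$. At fixed $n$, the gradient of $z$ is bounded and $w$ has a bounded density. Each disc therefore contains a zero with probability $O(\varepsilon^2)$, and we let $\varepsilon\to0$.

Now fix $\phi_2,\dots,\phi_{n-1}$, and let $U$ be the part of the open unit square where $w(\mathbf x)\in D$. The remaining zeros are exactly the solutions in $U$ of

$$
\Phi_\pm(\mathbf x)\equiv T_\pm^{-1}(w(\mathbf x))-(\mathbf q_0\cdot\mathbf x,\ \mathbf q_1\cdot\mathbf x)=(\phi_0,\phi_1).
$$

Differentiating the definition of $\Phi_\pm$ gives $T'\,\Phi_\pm'=\nabla w+\mathbf h_\pm$. Here $\mathbf h_\pm=i(\mathbf q_0e^{i\psi_0}+\mathbf q_1e^{i\psi_1})/\sqrt n$ is evaluated at $(\psi_0,\psi_1)=T_\pm^{-1}(w)$, so it is a function of $w$ alone. Taking determinants,

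$$
|\det\Phi_\pm'|=2\pi^2\,\delta_n(w)\,J(\nabla w+\mathbf h_\pm).
$$

The area formula [9] states that $\int\#\Phi^{-1}(y)\,d^2y=\int_U|\det\Phi'|\,d^2\mathbf x$ for any $C^1$ map $\Phi$ from $U$ to the torus. We apply it to $\Phi_\pm$, divide by the area $4\pi^2$ of the torus, and average over the other phases. This gives the exact expression

$$
\rho_l=\frac12\sum_\pm\big\langle\delta_n(w)\,J(\nabla w+\mathbf h_\pm)\big\rangle,\qquad|\mathbf h_\pm|\le\frac{8\pi}{\sqrt n}. \tag{8}
$$

### 2.3 Large order: The density at fixed signs

By Eq. (7), the distribution of $w$ weighted with $e^{i\operatorname{Re}\bar{\mathbf t}\cdot\nabla w}$ has a bounded density, given by Fourier inversion of $\chi_n(\cdot,\mathbf t)$. We integrate this density against $\delta_n$, whose Fourier transform is $B(|s|/\sqrt n)^2$. Eq. (6) and dominated convergence give

$$
\Big\langle\delta_n(w)\,e^{i\operatorname{Re}\bar{\mathbf t}\cdot\nabla w}\Big\rangle
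=\frac1{4\pi^2}\int d^2s\;B\Big(\frac{|s|}{\sqrt n}\Big)^2\chi_n(s,\mathbf t)
\ \longrightarrow\ \frac1\pi\,e^{-\bar{\mathbf t}\cdot\Sigma\mathbf t/4}. \tag{9}
$$

The last exponential is the characteristic function of $\mathbf G=\Sigma^{1/2}(a,b)^T$, where $a$ and $b$ are independent complex variables with density $e^{-|v|^2}/\pi$. By Lévy's continuity theorem,

$$
\big\langle\delta_n(w)f(\nabla w)\big\rangle\to\frac1\pi\langle f(\mathbf G)\rangle \tag{10}
$$

for every bounded continuous $f$.

To extend Eq. (10) to $f=J$, we first verify it for $f(\mathbf g)=|\mathbf g|^2$. Put $m=\langle\delta_n(w)\rangle$, which tends to $1/\pi$. By symmetry, $\gamma=\langle\delta_n(w)e^{i(\psi_j-\psi_{j'})}\rangle$ is the same for all distinct $j,j'\ge2$. Since $\delta_n$ vanishes outside $D$,

$$
0\le\big\langle\delta_n(w)\,n|w|^2\big\rangle=(n-2)\,m+(n-2)(n-3)\,\gamma\le4m .
$$

Thus $\gamma\to0$, and Eq. (4) gives

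$$
\big\langle\delta_n(w)|\nabla w|^2\big\rangle=\frac{m-\gamma}n\sum_{j\ge2}|\mathbf q_j|^2+\frac\gamma n|\mathbf q_0+\mathbf q_1|^2
\ \longrightarrow\ \frac{\operatorname{tr}\Sigma}\pi=\frac1\pi\big\langle|\mathbf G|^2\big\rangle . \tag{11}
$$

For continuous $f\ge0$, truncation shows that the lower limit of the left side of Eq. (10) is at least its right side. Apply this to the nonnegative functions $J$ and $|\mathbf g|^2-J$. By Eq. (11), convergence holds for their sum, so it holds for each of them.

Finally, $|J(\mathbf g+\mathbf h)-J(\mathbf g)|\le|\mathbf h|(|\mathbf g|+|\mathbf h|)$. By Eq. (11), dropping $\mathbf h_\pm$ therefore changes Eq. (8) by only $O(n^{-1/2})$. Using the rotation invariance of $b$, we obtain

$$
\rho_l\to\frac1\pi\langle J(\mathbf G)\rangle
=\frac{\sqrt{\det\Sigma}}\pi\,\langle|a|\rangle\,\langle|\operatorname{Im}b|\rangle
=\frac{\sqrt{\det\Sigma}}\pi\cdot\frac{\sqrt\pi}2\cdot\frac1{\sqrt\pi}. \tag{12}
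$$

This is Eq. (5), and Eq. (2) is proved.

### 2.4 Average over the signs

Put $F=\sqrt{\pi^2-8\xi^2}$. Since $0\le F\le\pi$, we have $(\pi-F)^2\le\pi^2-F^2=8\xi^2$. The signs are uncorrelated, so

$$
\mathbf E\,(\pi-F)^2\le8\,\mathbf E\,\xi^2=\frac8{16n^2}\sum_j|\mathbf k_j|^2=\frac{2\pi^2}n . \tag{13}
$$

By Eq. (2), $\rho_l-F\to0$ uniformly in $l$. This proves Eq. (3) and completes the proof of the main result.

### 2.5 Individual maps

Lastly, we remove the phase average. Let $N_L$ be the number of zeros in $(0,L)^2$, with $L$ an integer. By the covering argument of Section 2.2, the lines of the integer grid almost surely contain no zero.

Wiener's ergodic theorem [10] states that the averages of an integrable stationary array over growing squares converge, almost surely and in mean, to its conditional expectation given the shift-invariant events. Thus the density $\rho=\lim_{L\to\infty}N_L/L^2$ of an individual map exists almost surely. It is the conditional expectation of $N_L/L^2$ for every $L$, and $\langle\rho\rangle=\rho_l$. We show that

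$$
\max_l\,\langle|\rho-\rho_l|\rangle\to0,\qquad\text{and hence, by Eq. (3),}\qquad \mathbf E\,\langle|\rho-\pi|\rangle\to0 . \tag{14}
$$

By compactness, we may assume that the empirical distribution of the $\mathbf q_j$ converges weakly to a measure $\mu$. It has mean zero and some covariance $\Sigma$, and $\rho_l\to\rho_*=\sqrt{\det\Sigma}/2\pi$. Let $Z$ be the smooth, stationary, circular complex Gaussian field with spectral measure $\mu$.

By the central limit theorem, the finite-dimensional distributions of $z$ converge to those of $Z$. Each derivative of $z$ has mean square bounded uniformly in $n$, and the embedding $H^3\subset C^1$ is compact on a square. Hence $z\to Z$ in distribution in $C^1$ on every square.

We use the Gaussian Kac–Rice theorem [11, Proposition 2.1 and Theorem 2.2]. For a stationary $C^1$ Gaussian field $Z:\mathbb R^2\to\mathbb R^2$ whose value has a density $p$, it states that all zeros are almost surely nondegenerate, and that their mean number per unit area is $p(0)\langle J(\nabla Z)\mid Z=0\rangle$. Here $(Z,\nabla Z)$ has the limiting distribution in Eq. (6), so this number is $\langle J(\mathbf G)\rangle/\pi=\rho_*$.

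The $\mathbf q_j$ are distinct vertices of a regular $2n$-gon, so $\mu$ has a bounded density on a circle. Its Fourier transform therefore vanishes at infinity: for trigonometric polynomial densities this is the decay of Bessel functions, and these polynomials are dense in $L^1$. Thus the correlations of the Gaussian field $Z$ decay, so $Z$ is mixing. The ergodic theorem gives $N_L(Z)/L^2\to\rho_*$ in mean.

Nondegenerate zeros survive small $C^1$ perturbations, so $N_L$ is lower semicontinuous at almost every sample of $Z$. Write $y_+=\max(y,0)$. Jensen's inequality and convergence in distribution give, for each $L$,

$$
\limsup_{n\to\infty}\big\langle(\rho_*-\rho)_+\big\rangle
\le\limsup_{n\to\infty}\Big\langle\Big(\rho_*-\frac{N_L(z)}{L^2}\Big)_+\Big\rangle
\le\Big\langle\Big(\rho_*-\frac{N_L(Z)}{L^2}\Big)_+\Big\rangle .
$$

The right side tends to zero as $L\to\infty$. Since $\langle|\rho-\rho_*|\rangle=2\langle(\rho_*-\rho)_+\rangle+\rho_l-\rho_*$, Eq. (14) follows.

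## 3 Discussion

We have derived the limiting pinwheel density directly from the planforms of Eq. (1). If Gaussian statistics are granted, as in [2], the whole calculation consists of Eqs. (4), (12) and (13). The first two replace the $6\times6$ covariance matrix, its inverse and the six-dimensional integral of [2]. The third replaces a second Gaussian approximation, made there for $\vec\xi$, and the error-function integral that follows from it. The rest of Sections 2.1–2.3 justifies the Gaussian statistics, using only the area formula, Fourier inversion and Lévy's theorem. No Kac–Rice theorem or local limit theorem is assumed in the proof of Eqs. (2) and (3).

Rigorous passages from non-Gaussian sums to Gaussian zero counts are known for other ensembles. They use local limit theorems for the joint density of the field and its derivatives [12], or convergence of nodal sets combined with control of their moments [13]. General non-Gaussian Kac–Rice theorems require conditional distributions that depend continuously on the level [11]. Eq. (8) avoids these steps because the planform supplies its own smoothed delta function, whose width shrinks with $n$. Only the field value has to be Fourier inverted, and no smoothing parameter has to be removed.

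Most ingredients have precedents. The Gaussian value in Eq. (12) is the known density of dislocations [4, 5, 7]. Removing the mean wavevector is the carrier and envelope decomposition of Rice [14] and Longuet-Higgins [15]. Products of Bessel functions go back to Kluyver's treatment of the planar random walk [16], partial Fourier inversion to Bartlett [17], and the covering argument to Bulinskaya [18]. The symmetry argument for $\gamma$ is the familiar one for the edges of a closed random polygon. Counting solutions by solving for the random parameters is standard in integral geometry [19]; see [20] for a recent use. Section 2.5 combines local Gaussian limits with ergodicity in the manner of Nazarov and Sodin [21]. The contribution here is the two-mode formula, Eq. (8), and the short proof built on it.

The results concern the limit $n\to\infty$. We do not claim the finite-$n$ expressions (66), (67) and (69) of [2], which rest on Gaussian approximations. Nor can Eq. (2) be made an identity at finite order. For $n=3$ and $l=(1,-1,1)$ the anisotropy vanishes, yet there are two zeros in each period cell of area $2/(3\sqrt3)$, so $\rho_l=3\sqrt3$. The evidence in [2] that the density is already close to $\pi$ at intermediate orders remains numerical.
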